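\documentclass[a4paper,11pt,DIV=11,headings=small,abstract=true]{scrartcl}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[T1]{fontenc}
\usepackage[colorlinks]{hyperref}
\newcommand{\drm}{\mathrm{d}}
\newcommand{\euler}{\mathrm{e}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\id}{\operatorname{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\udens}{\overline{\operatorname{dens}}}
\newcommand{\ldens}{\underline{\operatorname{dens}}}
\renewcommand{\epsilon}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
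\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{On sparse null-control sets for the heat equation on periodic graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how sparse a set can be if the heat equation on an amenable periodic graph with $q$ vertices per period is to be null-controllable from it. If the Laplacian has no eigenvalues, the infimum of the densities that permit an $L_2$-control cost $O(T^{-N+1/2})$ as $T\to0$ lies between $1/N$ and $154q/N$, for every $N\in\N$. For an amenable Cayley graph whose density of states has largest atom $a>0$, the infimal density of null-control sets lies between $a$ and $a\ln(\euler/a)$. Weighted Cayley graphs attain the lower bound, and attain the upper bound asymptotically as $a\to0$. Finally, on periodic graphs without eigenvalues, amenable or not, we use a recent higher-rank Kadison--Singer theorem to turn every relatively dense set into a null-control set by a bounded displacement.
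\\[1ex]
\textsf{\textbf{Mathematics Subject Classification (2020).}} 93B05, 93B07, 05C63, 05C50, 35K05
\\[1ex]
\textsf{\textbf{Keywords.}} null-controllability, control cost, controllability index, periodic graph, Cayley graph, density of states
\end{abstract}

\tableofcontents

\section{Introduction}

On $\R^d$, the heat equation is null-controllable from every thick set, however small its density \cite{EV18,WWZZ19}. On discrete graphs unique continuation fails, and the picture is different. Let $H$ be the Laplacian of a weighted graph $(X,b,m)$, let $D\subseteq X$, and consider
\begin{equation}\label{eq:system}
 \dot f(t)=-Hf(t)+\1_Du(t),\quad t>0,\qquad f(0)=f_0\in\ell_2(X,m).\tag{$H,D$}
\end{equation}
For graphs with bounded weighted degree and bounded $m$, M\"unch, Seifert, Stollmann and Tautenhahn \cite[Theorem 3.2]{MSST26} proved the following. If $D$ is relatively dense for the length metric and $\alpha>0$, then one can achieve $\norm{f(T)}\le\alpha\norm{f_0}$ at uniform cost, for a suitable $T$. They also showed that $\alpha=0$ is impossible for $2\Z\subseteq\Z$, and that such examples arise on amenable coverings of finite graphs \cite[Theorems 3.4 and 3.5]{MSST26}.

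These examples concern particular sets $D$. In this paper we ask how far one can get with a well-chosen set: how sparse can $D$ be if $\alpha=0$ is required, and what does sparseness cost? We work on periodic graphs with $q$ vertices per period. These include regular coverings of finite graphs and, for $q=1$, Cayley graphs.

Since $H$ is bounded, the $L_2$-cost of null-controls, if finite, behaves like $T^{-N+1/2}$ as $T\to0$ for an integer $N$, the controllability index of $D$. Let $\rho_N$ be the infimal density of sets of index at most $N$, and let $\rho_\infty$ be the infimal density of all null-control sets. Our main result implies that on every amenable periodic graph
\begin{equation}\label{eq:intro}
 \max\Bigl\{\rho_\infty,\frac1N\Bigr\}\le\rho_N\le\rho_\infty+\frac{154\,q}{N}\qquad(N\in\N).
\end{equation}
The constant depends neither on the group nor on the degree or the weights. Moreover, $\rho_\infty=0$ if and only if $H$ has no eigenvalues. For amenable Cayley graphs we prove
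\[
 a\le\rho_\infty\le a\ln(\euler/a),
\]
where $a$ is the largest atom of the density of states. We construct weighted Cayley graphs showing that the logarithm is needed, with its constant $1$. Without amenability, but assuming that $H$ has no eigenvalues, we show that the theorem of \cite{MSST26} holds with $\alpha=0$ after each point of $D$ has been moved by at most the covering radius.

The closest earlier result on null-control sets in infinite graphs is due to Wan and Zhang \cite{WZ25}, who characterize them on $\Z$ by a local arithmetic condition. They also observe that, for the Schr\"odinger equation on $\Z^2$, even the complement of a diagonal is not observable. Bourroux, Jaming and Wang \cite{BJW26} obtain approximate null-controllability on $h\Z^d$. The uncertainty principles of \cite{LSS20,LS26} concern low energies, whereas null-controllability involves the whole spectrum. For finite networks, the role of eigenvalue multiplicities is well known \cite{YZDWL13}, greedy selection of control vertices is analysed in \cite{Ols14}, and trade-offs between the number of control vertices and the energy are studied in \cite{PZB14}. We are not aware of an earlier upper bound like \eqref{eq:intro}, even for Cayley graphs of nilpotent groups.

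The lower bounds come from counting dimensions, and most of the work goes into the constructions. We first put the curve $(1,\lambda,\dots,\lambda^{s-1})$ into radial isotropic position with respect to the density of states, in the sense of Tyler and Forster \cite{Tyl87,For02}. This shows that an additional control vertex removes many unobservable states on average, without any regularity assumption on the density of states. A greedy choice based on this fact alone loses a factor $\ln N$. We avoid this loss by following the unobservable subspaces of all orders at once, using a potential with a moving barrier in the spirit of \cite{BSS12}.

Section~\ref{sec:setting} fixes the setting and recalls the controllability index. The results are stated in Section~\ref{sec:results}: first the lower bounds, then the construction of sparse control sets, the effect of eigenvalues, and the non-amenable case. All proofs are collected in Section~\ref{sec:proofs}.

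\section{Periodic graphs and the controllability index}\label{sec:setting}

\paragraph{Weighted graphs}
Let $X$ be countably infinite, $m\colon X\to(0,\infty)$, and let $b\colon X\times X\to[0,\infty)$ be symmetric and zero on the diagonal. Vertices $x,y$ are neighbors if $b(x,y)>0$. We always assume that the graph is connected and that every vertex has finitely many neighbors. Distances and closed balls $B_R(x)$ refer to the combinatorial metric, and $\abs Y$ is the cardinality of $Y$. The Laplacian on $\ell_2(X,m)$ is
\[
 Hf(x)=\frac1{m(x)}\sum_{y\in X}b(x,y)\bigl(f(x)-f(y)\bigr).
\]
The functions $\delta_x:=m(x)^{-1/2}1_{\{x\}}$ form an orthonormal basis. Eigenfunctions are understood to be non-zero and square summable.

\paragraph{Periodicity and spectral measures}
We call $(X,b,m)$ \emph{periodic} if a group $\Gamma$ acts freely on $X$, preserves $b$ and $m$, and has a finite number $q$ of orbits. Let $X_0$ contain one point of each orbit. For $q=1$ we speak of a \emph{(weighted) Cayley graph}. On a periodic graph $H$ is bounded, self-adjoint and non-negative, and we put $S_t:=\euler^{-tH}$.

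Let $\mu_x$ be the spectral measure of $\delta_x$, and let $\mu:=q^{-1}\sum_{x\in X_0}\mu_x$ be the \emph{density of states}. Then $\mu_x\le q\mu$ for all $x\in X$. We set
\[
 a:=\max_{\lambda\in\R}\mu(\{\lambda\}),\qquad a^*:=\max_{x\in X,\,\lambda\in\R}\mu_x(\{\lambda\}).
\]
Thus $a\le a^*\le qa$, and $a=0$ if and only if $H$ has no eigenvalues.

\paragraph{Amenability and densities}
For $Y\subseteq X$ let $\partial_RY:=\{y\in Y:\dist(y,X\setminus Y)\le R\}$. A sequence $(Y_n)$ of finite non-empty sets is a \emph{F{\o}lner sequence} if $\abs{\partial_RY_n}/\abs{Y_n}\to0$ for every $R$. A periodic graph is \emph{amenable} if it has a F{\o}lner sequence, which is the case exactly if $\Gamma$ is amenable. We then define
\[
 \udens(D):=\sup\limsup_{n\to\infty}\frac{\abs{D\cap Y_n}}{\abs{Y_n}},\qquad
 \ldens(D):=\inf\liminf_{n\to\infty}\frac{\abs{D\cap Y_n}}{\abs{Y_n}},
\]
where the supremum and the infimum run over all F{\o}lner sequences.

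Suppose that $X$ is partitioned into sets of uniformly bounded diameter. Then $Y_n$ is a union of parts up to $o(\abs{Y_n})$ points. Hence, if $D$ occupies a proportion at most $\theta$ of every part, then $\udens(D)\le\theta$. The same holds for lower bounds and $\ldens(D)$.

\paragraph{Control cost and index}
Let $r\in[1,\infty]$. As in \cite{MSST26}, the problem \eqref{eq:system} is called \emph{$(\alpha,T,r,K)$-controllable} if every $f_0$ admits a control $u\in L_r((0,T);\ell_2(D,m|_D))$ of norm at most $K\norm{f_0}$ whose mild solution satisfies $\norm{f(T)}\le\alpha\norm{f_0}$. Let $K_r(T,D)\in[0,\infty]$ be the infimum of the $K$ for which this holds with $\alpha=0$.

\begin{definition}
The \emph{controllability index} $N(D)\in\N\cup\{\infty\}$ is the least $N$ for which there is $c>0$ with
\[
 \sum_{k=0}^{N-1}\norm{(H^kf)|_D}^2\ge c\norm f^2\qquad\text{for all }f\in\ell_2(X,m).
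\]
We call $D$ a \emph{null-control set} if $N(D)<\infty$. On an amenable periodic graph we put
\[
 \rho_N:=\inf\{\udens(D):N(D)\le N\},\qquad\rho_\infty:=\inf\{\udens(D):N(D)<\infty\}.
\]
\end{definition}

The next proposition justifies the terminology. It is essentially classical, see \cite{Tri75} for bounded generators and \cite{Sei88,SY96} for the cost in finite dimensions. We include the short proof.

\begin{proposition}\label{prop:cost}
Let $(X,b,m)$ be periodic, $D\subseteq X$ and $r\in[1,\infty]$.
\begin{enumerate}[(a)]
\item If $n\in\N_0$ and $N(D)>n$, then $K_r(T,D)\ge \euler^{-T\norm H}\,n!\,\norm H^{-n}\,T^{-n-1+1/r}$ for all $T>0$. In particular, $N(D)=\infty$ implies $K_r(T,D)=\infty$.
\item If $N(D)=N<\infty$, then $K_r(T,D)<\infty$ for all $T>0$, and $T^{N-1/r}K_r(T,D)$ is bounded above and away from zero for $T\in(0,1]$.
\end{enumerate}
\end{proposition}

\section{Main results}\label{sec:results}

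\subsection{Lower bounds}

There are two obstructions to controlling from a sparse set.

\begin{theorem}\label{thm:lower}
Let $(X,b,m)$ be periodic and amenable, and let $D\subseteq X$.
\begin{enumerate}[(a)]
\item If $N\in\N$ and $\ldens(D)<1/N$, then $N(D)>N$.
\item If $\ldens(D)<\mu(\{\lambda\})$, then $H$ has a finitely supported eigenfunction with eigenvalue $\lambda$ that vanishes on $D$. Consequently, \eqref{eq:system} is not $(\alpha,T,r,K)$-controllable for any $T,r,K$ and $\alpha<\euler^{-\lambda T}$.
\end{enumerate}
\end{theorem}

In the situation of (b), the time $T$ in \cite[Theorem 3.2]{MSST26} must therefore grow at least like $\ln(1/\alpha)$, whatever the cost and wherever the points of $D$ are placed.

\subsection{Null-controllability at the optimal density}

No eigenfunction can vanish on a null-control set. Our main theorem says that, up to a sparse correction, it suffices to exclude the finitely supported ones.

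\begin{theorem}\label{thm:main}
Let $(X,b,m)$ be periodic and amenable. Let $D\subseteq X$ be a possibly empty set on which no finitely supported eigenfunction of $H$ vanishes. Then for every $N\in\N$ there is $E\subseteq X$ with
\[
 \udens(E)\le\frac{154\,q}{N}\qquad\text{and}\qquad N(D\cup E)\le N.
\]
In particular, $K_r(T,D\cup E)=O(T^{-N+1/r})$ as $T\to0$, for all $r\in[1,\infty]$.
\end{theorem}

Combining the two theorems gives the following.

\begin{corollary}\label{cor:main}
Every amenable periodic graph satisfies \eqref{eq:intro}. If $H$ has no eigenvalues, then $1/N\le\rho_N\le154\,q/N$ for all $N\in\N$.
\end{corollary}

\begin{remark}
\begin{enumerate}[(a)]
\item The second statement applies to every weighted Cayley graph of a torsion-free elementary amenable group. Indeed, the group ring has no zero divisors \cite{KLM88}, so there are no finitely supported eigenfunctions. By Theorem~\ref{thm:lower}(b) with $D=\emptyset$, there are then no eigenvalues.
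\item The factor $q$ is needed. Take $\Z$ with unit weights and $m=1$, and attach to each site $q-1$ leaves with distinct edge weights $b_1,\dots,b_{q-1}$.

A finitely supported eigenfunction vanishes on $\Z$. If its eigenvalue is some $b_i$, this follows from the equation at the $i$-th leaves. Otherwise it follows from the equation to the right of the last site with a non-zero value. The function is thus supported on at most one leaf per site, and the equation on $\Z$ makes it zero. So $H$ has no eigenvalues.

If $D$ misses $N$ leaves at one site, choose $f\ne0$ on these leaves with $\sum_ib_i^kf_i=0$ for $1\le k<N$. Then $f,\dots,H^{N-1}f$ are supported on the same leaves, so $N(D)>N$. For $q=2N$ this gives $\rho_N\ge1/2=q/(4N)$.
\item We have not optimized the number $154$. The theorem controls the exponent of the cost as $T\to0$. It gives no bound on the implied constant, which depends on the graph and on $N$.
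\end{enumerate}
\end{remark}

\subsection{The effect of eigenvalues}

It remains to estimate $\rho_\infty$.

\begin{theorem}\label{thm:atoms}
On an amenable periodic graph, $\rho_\infty=0$ if and only if $H$ has no eigenvalues. If $H$ has an eigenvalue, then
\[
 a\le\rho_\infty\le a^*\ln(\euler/a^*).
\]
For Cayley graphs, $a^*=a$.
\end{theorem}

For example, on the Cayley graph of the lamplighter group studied in \cite{GZ01}, $\mu$ has an atom of mass $1/3$. Every null-control set there has lower density at least $1/3$. Both bounds in Theorem~\ref{thm:atoms} are sharp.

\begin{theorem}\label{thm:sharp}
Let $\eta>0$. Among the weighted Cayley graphs of the groups $(\Z/2\Z)^n\times\Z$, $n\in\N$, with $0<a<\eta$, there are
\begin{enumerate}[(a)]
\item one with $\rho_\infty=a$, and
\item one on which every null-control set $D$ satisfies $\ldens(D)\ge(1-\eta)\,a\ln(1/a)$.
\end{enumerate}
\end{theorem}

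\subsection{Moving a relatively dense set}

Our last result needs no amenability. It is the only one that relies on the recent preprint \cite{Kat26}.

\begin{theorem}\label{thm:move}
There is an absolute constant $C$ with the following property. Let $(X,b,m)$ be periodic, and assume that $H$ has no eigenvalues. Let $D\subseteq X$ and $R\in\N$ satisfy $\bigcup_{y\in D}B_R(y)=X$, and put $n_R:=\max_{x\in X}\abs{B_R(x)}$. Then there are distinct vertices $x_y\in B_R(y)$, $y\in D$, such that
\[
 N(\{x_y:y\in D\})\le C\,q\,n_R\ln(2qn_R).
\]
\end{theorem}

This covers, for instance, the regular trees with unit weights. On $\Z^d$ with $d$ fixed, the bound is optimal up to the logarithm. Indeed, $D$ can have density of order $1/n_R$, a bounded displacement does not increase the density, and Theorem~\ref{thm:lower}(a) applies.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Proposition~\ref{prop:cost} and Theorem~\ref{thm:lower}}

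\begin{proof}[Proof of Proposition~\ref{prop:cost}]
Let $1/r+1/r'=1$. By duality \cite[Theorem 4.2]{MSST26}, $(0,T,r,K)$-controllability is equivalent to
\begin{equation}\label{eq:obs}
 \norm{S_Tf}\le K\norm{(S_{(\cdot)}f)|_D}_{L_{r'}((0,T);\ell_2(D,m|_D))}\qquad\text{for all }f.
\end{equation}
The spectral theorem gives
\begin{equation}\label{eq:taylor}
 \Bigl\lVert S_t-\sum_{k<n}\frac{(-tH)^k}{k!}\Bigr\rVert\le\frac{(t\norm H)^n}{n!}.
\end{equation}

(a) There are unit vectors $f_j$ with $(H^kf_j)|_D\to0$ for all $k<n$. Inserting them into \eqref{eq:obs} and using \eqref{eq:taylor}, we get $\euler^{-T\norm H}\le KT^{1/r'}(T\norm H)^n/n!$. For the last assertion let $n\to\infty$.

(b) The lower bound is (a) with $n=N-1$. For vectors $y_0,\dots,y_{N-1}$ in a Hilbert space we have
\[
 \Bigl\lVert\sum_{k<N}t^ky_k\Bigr\rVert_{L_{r'}(0,T)}\ge c_NT^{1/r'}\max_kT^k\norm{y_k}
\]
with some $c_N>0$. For scalars this follows from scaling and equivalence of norms, and the general case follows by testing against unit vectors. Take $y_k=(-1)^k(H^kf)|_D/k!$ and use \eqref{eq:taylor} with $n=N$. For $T\le1$, the $L_{r'}$-norm in \eqref{eq:obs} is then at least $(c'-C'T)T^{N-1/r}\norm f$, with constants $c',C'>0$. This is the upper bound for small $T$. Finally, $K_r(T,D)$ is non-increasing in $T$.
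\end{proof}

We will use the following consequence of the locality of $H$:
\begin{equation}\label{eq:cutoff}
 Hf=\lambda f\ \text{ and }\ f|_{\partial_2Y}=0\qquad\Longrightarrow\qquad H(1_Yf)=\lambda1_Yf.
\end{equation}
Indeed, at $x\in Y\setminus\partial_1Y$ the equation is unchanged. At any other $x$, the function $1_Yf$ vanishes at $x$ and at all its neighbors. The proof of part (b) below adapts the usual argument for the existence of finitely supported eigenfunctions \cite{Ele03,Ves05}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) A suitable F{\o}lner set $Y$ satisfies $N\abs{D\cap Y}<\abs{Y\setminus\partial_NY}$. If $f$ is supported in $Y\setminus\partial_NY$, then $H^kf$ is supported in $Y$ for $k<N$. The requirement $(H^kf)|_D=0$ for all $k<N$ thus consists of $N\abs{D\cap Y}$ linear equations, and it has a non-zero solution.

(b) Let $\Pi$ be the orthogonal projection onto $\ker(H-\lambda)$. For finite $Y$, the operator $1_Y\Pi$ is a contraction, so
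\[
 \dim(1_Y\ran\Pi)\ge\norm{1_Y\Pi}_{\mathrm{HS}}^2=\sum_{x\in Y}\mu_x(\{\lambda\}).
\]
Since the translates of $X_0$ partition $X$, the right-hand side equals $(\mu(\{\lambda\})+o(1))\abs Y$ along any F{\o}lner sequence. For a suitable $Y$ it therefore exceeds $\abs{D\cap Y}+\abs{\partial_2Y}$. Hence there is $f\in\ran\Pi$ which vanishes on $(D\cap Y)\cup\partial_2Y$ but not on all of $Y$. By \eqref{eq:cutoff}, $f_0:=1_Yf$ is the required eigenfunction. With this initial state, every control yields $\langle f(T),f_0\rangle=\euler^{-\lambda T}\norm{f_0}^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Throughout this subsection the graph is periodic. Amenability enters only in the last step. The first lemma is a case of the theorem on radial isotropic position \cite{Tyl87,For02}, and we give the variational proof for completeness.

\begin{lemma}\label{lem:isotropic}
Let $s\in\N$ and $v(\lambda):=(1,\lambda,\dots,\lambda^{s-1})^{\mathsf T}$. Let $\nu$ be a compactly supported probability measure on $\R$ whose atoms have mass less than $1/s$. Then there is an invertible real $s\times s$ matrix $A$ such that $\phi:=Av/\abs{Av}$ satisfies $\int\phi\phi^{\mathsf T}\drm\nu=s^{-1}\id$.
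\end{lemma}

\begin{proof}
A subspace $L\subseteq\R^s$ of dimension $j\in\{1,\dots,s-1\}$ contains $v(\lambda)$ for at most $j$ values of $\lambda$, so $\nu(v\in L)<j/s$. By compactness of the Grassmannians and Fatou's lemma, there is $\eta\in(0,1)$ such that
\[
 \nu\bigl(\dist(v,L)\le\eta\bigr)\le\frac{\dim L}{s}-\eta\qquad\text{for all these }L.
\]
Let $\det A=1$, let $\tau_1\le\dots\le\tau_s$ be the singular values of $A$, and let $L_j$ be spanned by the first $j$ right singular vectors. We have $\abs{Av}\ge\tau_{j+1}\dist(v,L_j)$ for $0\le j<s$, and $\abs v\ge1$. Therefore
\[
 \ln\abs{Av}\ge\ln\eta+\ln\tau_1+\sum_{j=1}^{s-1}1_{\{\dist(v,L_j)>\eta\}}\ln\frac{\tau_{j+1}}{\tau_j}.
\]
Integrating and using $\sum_j\ln\tau_j=0$, we obtain $\int\ln\abs{Av}\,\drm\nu\ge\ln\eta+\eta\ln(\tau_s/\tau_1)$. So this integral attains its minimum on $\{\det A=1\}$. Let $A$ be a minimizer. Differentiating along $\euler^{tM}A$ gives $\int\langle M\phi,\phi\rangle\,\drm\nu=0$ for all symmetric $M$ of trace zero. Thus $\int\phi\phi^{\mathsf T}\drm\nu$ is a multiple of the identity, and its trace is $1$.
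\end{proof}

For $s\in\N$ and $x\in X$ define
\[
 J_x^s\colon\ell_2(X,m)\to\C^s,\qquad J_x^sf:=\bigl(\langle H^jf,\delta_x\rangle\bigr)_{j=0}^{s-1}.
\]
Let $\Lambda_s:=\{\lambda:\mu(\{\lambda\})\ge1/s\}$, so that $\abs{\Lambda_s}\le s$, and let $P_s:=1_{\R\setminus\Lambda_s}(H)$.

\begin{lemma}\label{lem:frame}
Let $s\in\N$. There are an invertible matrix $A$ and a boundedly invertible function $\Theta$ of $H$ such that the operators $C_x:=AJ_x^s\Theta P_s$ satisfy
\begin{equation}\label{eq:frame}
 \sum_{x\in X}\abs{C_xf}^2=\norm{P_sf}^2\quad\text{for all }f,\qquad\norm{C_x}^2\le\frac qs\quad\text{for all }x.
\end{equation}
Moreover, every finite-dimensional subspace $W\subseteq\ran P_s$ satisfies
\begin{equation}\label{eq:rank}
 \sum_{x\in X}\dim J_x^sW\ge\frac sq\dim W.
\end{equation}
\end{lemma}

\begin{proof}
Let $\nu$ be the sum of $\mu|_{\R\setminus\Lambda_s}$ and $\mu(\Lambda_s)$ times Lebesgue measure on $[0,1]$. Take $A$ and $\phi=(\phi_i)$ from Lemma~\ref{lem:isotropic}, and put $\Theta:=\abs{Av}^{-1}(H)$. The $i$-th coordinate of $C_xf$ is $\langle\phi_i(H)P_sf,\delta_x\rangle$. Hence the first claim follows from $\sum_i\phi_i^2=1$. The second follows from
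\[
 C_xC_x^*=\int_{\R\setminus\Lambda_s}\phi\phi^{\mathsf T}\drm\mu_x\le q\int\phi\phi^{\mathsf T}\drm\nu=\frac qs\id.
\]
Finally, $W':=\Theta^{-1}W$ lies in $\ran P_s$, and $C_xW'=AJ_x^sW$. Thus
\[
 \dim W=\dim W'=\sum_x\norm{C_x|_{W'}}_{\mathrm{HS}}^2\le\frac qs\sum_x\dim J_x^sW.\qedhere
\]
\end{proof}

Now let $\Omega\subseteq X$ be finite. We think of $\Omega$ as the set of uncontrolled vertices. For $k\in\N$ put
\[
 W_k=W_k(\Omega):=\{f:\ f,Hf,\dots,H^{k-1}f\text{ are supported in }\Omega\}.
\]
Write $w_k=w_k(\Omega):=\dim W_k$ and $g_k(x):=\dim J_x^kW_k$. Then $\abs\Omega=w_1\ge w_2\ge\dots$, and
\begin{equation}\label{eq:gain}
 w_k(\Omega\setminus\{x\})=w_k(\Omega)-g_k(x)\qquad(x\in\Omega).
\end{equation}
The next lemma is the core of the argument. It turns a drop of $w$ at order $k$ into large gains at lower orders. The concavity used in its proof is familiar from the theory of spaces of binary forms, cf.\ \cite{Iar04}.

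\begin{lemma}\label{lem:chains}
For every $k\ge2$ there is a function $h_k\colon\Omega\to\N_0$ such that
\begin{align}
 \sum_{x\in\Omega}h_k(x)&\ge\frac{k^2}{8q}\,(w_k-w_{k+1}),\label{eq:hsum}\\
 g_{k-\ell}(x)&\ge\min\{\ell+1,h_k(x)\}\qquad\text{for }x\in\Omega\text{ and integers }0\le\ell\le3k/4.\label{eq:hgain}
\end{align}
\end{lemma}

\begin{proof}
Let $s:=\lceil k/4\rceil$ and $L:=k-s=\lfloor3k/4\rfloor$, so that $L\ge s$. For $0\le\ell\le L$ put
\[
 V_\ell:=W_k+HW_k+\dots+H^\ell W_k\subseteq W_{k-\ell},
\]
and define $h_k(x):=\dim J_x^sV_L$.

We first prove \eqref{eq:hsum}. Let $Z$ be a complement of $W_{k+1}$ in $W_k$, and let $Q(z):=\prod_{\lambda\in\Lambda_s}(z-\lambda)$. Since $\deg Q\le s$, the map
\[
 Z^{L-s+1}\ni(f_0,\dots,f_{L-s})\mapsto Q(H)\sum_jH^jf_j
\]
takes values in $V_L\cap\ran P_s$.

This map is injective. Indeed, let $f_i$ be the last non-zero entry and put $n:=i+\deg Q\le L$. The image has the form $H^nf_i+\sum_{j<n}H^jf_j'$ with $f_j'\in W_k$. After applying $H^{k-n}$, all terms of the sum are supported in $\Omega$. But $H^kf_i$ is not, because $f_i\notin W_{k+1}$. So the image is non-zero.

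We apply \eqref{eq:rank} to the range of the map. As $J_x^s$ vanishes on $V_L\subseteq W_s$ for $x\notin\Omega$, this gives
\[
 \sum_{x\in\Omega}h_k(x)\ge\frac{s(k-2s+1)}{q}(w_k-w_{k+1}).
\]
With $k=4s-\iota$ and $0\le\iota\le3$, we have $s(k-2s+1)-k^2/8=s-\iota^2/8$. This is non-negative for $k\ge2$.

For \eqref{eq:hgain}, fix $x$ and put $U_\ell:=J_x^{k-\ell}V_\ell\subseteq\C^{k-\ell}$ and $u_\ell:=\dim U_\ell$. Then $u_\ell\le g_{k-\ell}(x)$ and $u_L=h_k(x)$. Let $\pi$ delete the last coordinate of a vector, and let $\sigma$ delete the first. From $V_{\ell+1}=V_\ell+HV_\ell$ we get $U_{\ell+1}=\pi U_\ell+\sigma U_\ell$.

For $1\le\ell<L$, the map $(y,z)\mapsto\pi y-\sigma z$ thus sends $U_\ell\times U_\ell$ onto $U_{\ell+1}$. Its kernel contains the pairs $(\sigma y,\pi y)$ with $y\in U_{\ell-1}$, and such a pair determines $y$. Hence $u_{\ell+1}\le2u_\ell-u_{\ell-1}$, that is, the increments of $(u_\ell)$ are non-increasing.

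Suppose that $u_\ell<u_L$. Then some increment after $\ell$ is positive, so all increments before $\ell$ are at least $1$. Moreover $u_0\ge1$, since otherwise all $U_j$ would vanish. Therefore $u_\ell\ge\ell+1$.
\end{proof}

\begin{proposition}\label{prop:finite}
Let $\Omega_0\subseteq X$ be a finite set that does not contain the support of any eigenfunction of $H$, and let $N\in\N$. Then there is $\Omega\subseteq\Omega_0$ with
\[
 W_N(\Omega)=\{0\}\qquad\text{and}\qquad\abs{\Omega_0\setminus\Omega}\le\frac{153\,q}{N}\abs{\Omega_0}.
\]
\end{proposition}

\begin{proof}
Let $n:=\abs{\Omega_0}$. For $t\in\N$ and $\Omega\subseteq\Omega_0$ define
\[
 \Phi_t(\Omega):=\abs{\Omega_0\setminus\Omega}+6\sum_{p=1}^t\frac{w_{t+1-p}(\Omega)}{p^2},\qquad\Phi_t:=\min_{\Omega\subseteq\Omega_0}\Phi_t(\Omega).
\]
We claim that
\begin{equation}\label{eq:step}
 \Phi_{t-1}\le\Phi_t+\frac{153\,qn}{t^2}\qquad(t\ge2).
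\end{equation}
Let $\Omega$ minimize $\Phi_t(\cdot)$, and let $w_k$, $g_k$ and $h_k$ refer to this set. Removing a vertex cannot lower the value, so \eqref{eq:gain} yields
\begin{equation}\label{eq:opt}
 6\sum_{p=1}^t\frac{g_{t+1-p}(x)}{p^2}\le1\qquad(x\in\Omega).
\end{equation}
Using $\Omega$ as a competitor for $\Phi_{t-1}$, we find
\begin{equation}\label{eq:diff}
 \Phi_{t-1}-\Phi_t\le6\sum_{i=1}^{t-1}\frac{w_{t-i}-w_{t-i+1}}{i^2}.
\end{equation}
The numerators are non-negative and add up to at most $n$. So the terms with $i>t/4$ contribute at most $96n/t^2$.

Now let $1\le i\le t/4$ and $k:=t-i$, so that $k\ge3t/4\ge3i$. For $2i\le p<3i$ we may use \eqref{eq:hgain} with $\ell=p-i-1\le3k/4$. It gives
\[
 g_{t+1-p}(x)\ge\min\{i,h_{t-i}(x)\}.
\]
If $h_{t-i}(x)\ge i$, then the left-hand side of \eqref{eq:opt} is at least
\[
 6i\sum_{p=2i}^{3i-1}\frac1{p^2}>6i\Bigl(\frac1{2i}-\frac1{3i}\Bigr)=1,
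\]
which is impossible. Hence $h_{t-i}(x)<i$, and the choice $p=2i$ shows that $h_{t-i}(x)\le g_{t+1-2i}(x)$. A second application of \eqref{eq:opt} gives
\[
 6\sum_{1\le i\le t/4}\frac{h_{t-i}(x)}{i^2}\le24\sum_{1\le i\le t/4}\frac{g_{t+1-2i}(x)}{(2i)^2}\le4.
\]
We sum over $x\in\Omega$ and use \eqref{eq:hsum}. The terms with $i\le t/4$ in \eqref{eq:diff} then contribute at most
\[
 \frac{8q}{(3t/4)^2}\cdot4n\le\frac{57\,qn}{t^2}.
\]
This proves \eqref{eq:step}.

The space $\bigcap_kW_k(\Omega_0)$ is finite-dimensional and $H$-invariant, so it is trivial by assumption. Thus $w_k(\Omega_0)=0$ for large $k$, and $\Phi_t\le\Phi_t(\Omega_0)\to0$ as $t\to\infty$. Summing \eqref{eq:step} over $t>N$ gives $\Phi_N\le153\,qn/N$.

A minimizer $\Omega$ for $\Phi_N$ therefore satisfies $\abs{\Omega_0\setminus\Omega}+w_N(\Omega)\le153\,qn/N$. As long as $W_N(\Omega)\ne\{0\}$, we remove from $\Omega$ a vertex at which some element of this space does not vanish. Each removal lowers $w_N$ by at least one, and the assertion follows.
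\end{proof}

To pass to the whole graph we use the tiling theorem of Downarowicz, Huczek and Zhang \cite{DHZ19}. For a countable amenable group $\Gamma$, a finite set $F\subseteq\Gamma$ and $\epsilon'>0$, it provides a partition of $\Gamma$ into left translates of finitely many finite sets $\Sigma$, each with $\abs{\Sigma F\setminus\Sigma}\le\epsilon'\abs\Sigma$.

Choose $F$ so that $FX_0$ contains the $R$-neighborhood of $X_0$, and consider the sets $\gamma\Sigma X_0$. A vertex $\gamma\gamma'x$ with $\gamma'\in\Sigma$ and $x\in X_0$ can lie in $\partial_R(\gamma\Sigma X_0)$ only if $\gamma'F\not\subseteq\Sigma$. This happens for at most $\epsilon'\abs F\abs\Sigma$ elements $\gamma'$. We obtain the following.

\begin{lemma}\label{lem:tiles}
Let $(X,b,m)$ be periodic and amenable, $R\in\N$ and $\epsilon>0$. Then $X$ can be partitioned into translates of finitely many finite sets, called tiles, such that $\abs{\partial_RY}\le\epsilon\abs Y$ for every tile $Y$.
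\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take a tiling with $R=N$ and $\epsilon=1/N$. For each tile $Y$ apply Proposition~\ref{prop:finite} to $Y\setminus(D\cup\partial_NY)$, and call the resulting set $\Omega_Y$. Put $\Omega:=\bigcup_Y\Omega_Y$ and $E:=X\setminus(D\cup\Omega)$. Then $D\cup E=X\setminus\Omega$. Every tile satisfies $\abs{E\cap Y}\le(1+153q)\abs Y/N$, whence $\udens(E)\le154\,q/N$.

Consider the continuous seminorm
\[
 [f]:=\Bigl(\sum_{k<N}\norm{1_{X\setminus\Omega}H^kf}^2\Bigr)^{1/2}.
\]
If $f$ is supported in $\Omega_Y$, then $H^kf$ is supported in $Y$ for $k<N$. So $[f]=0$ implies $f\in W_N(\Omega_Y)=\{0\}$. Up to translation there are only finitely many pairs $(Y,\Omega_Y)$. Hence there is $c>0$, independent of $Y$, with $[f]\ge c\norm f$ for all such $f$. Different tiles contribute orthogonal terms, so the same bound holds for all $f$ supported in $\Omega$.

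For arbitrary $f$ we have $\norm{1_{X\setminus\Omega}f}\le[f]$. With a constant $C'$, it follows that
\[
 c\norm{1_\Omega f}\le[1_\Omega f]\le[f]+C'\norm{1_{X\setminus\Omega}f}\le(1+C')[f].
\]
Thus $N(D\cup E)\le N$. The statement on the cost follows from Proposition~\ref{prop:cost}.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:atoms} and Theorem~\ref{thm:sharp}}

The upper bound in Theorem~\ref{thm:atoms} uses greedy selection, as in \cite{Ols14}, followed by Theorem~\ref{thm:main}.

\begin{proof}[Proof of Theorem~\ref{thm:atoms}]
Theorem~\ref{thm:lower}(b) gives $\rho_\infty\ge a$. If $a=0$, then $\rho_\infty=0$ by Corollary~\ref{cor:main}. So let $a>0$ and $\epsilon>0$, and take a tiling with $R=2$.

Fix a tile $Y$ with $n$ points. For $\Omega\subseteq Y$ let $\Pi_\lambda$ be the orthogonal projection onto the space of those $f\in\ker(H-\lambda)$ that are supported in $\Omega$. Put $\beta(\Omega):=\sum_\lambda\operatorname{rank}\Pi_\lambda\le n$. The difference $\beta(\Omega)-\beta(\Omega\setminus\{x\})$ is the number of $\lambda$ with $\Pi_\lambda\delta_x\ne0$. Since $\norm{\Pi_\lambda\delta_x}^2\le\mu_x(\{\lambda\})\le a^*$, we get
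\[
 \beta(\Omega)=\sum_{x\in\Omega}\sum_\lambda\norm{\Pi_\lambda\delta_x}^2\le a^*\sum_{x\in\Omega}\bigl(\beta(\Omega)-\beta(\Omega\setminus\{x\})\bigr).
\]
So, if $\beta(\Omega)>0$, removing a suitable vertex multiplies $\beta$ by at most $\exp(-1/(a^*n))$. Starting from $\Omega=Y$, we reach $\beta\le a^*n$ after at most $\lceil a^*n\ln(1/a^*)\rceil$ removals. At most $a^*n$ further removals give $\beta=0$.

Let $D$ consist of the removed vertices and the sets $\partial_2Y$, for all tiles $Y$. As $1\le\abs{\partial_2Y}\le\epsilon n$, we have $\udens(D)\le a^*\ln(\euler/a^*)+2\epsilon$. By \eqref{eq:cutoff}, no eigenfunction vanishes on $D$. Now apply Theorem~\ref{thm:main}, and let $N\to\infty$ and $\epsilon\to0$.
\end{proof}

For Theorem~\ref{thm:sharp} we first prescribe the eigenspaces. Let $G\neq\{0\}$ be a finite vector space over $\Z/2\Z$. Its characters are real.

\begin{lemma}\label{lem:prescribe}
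Let the non-trivial characters of $G$ be partitioned into classes. Then there is a weighted Cayley graph of $G\times\Z$ whose eigenspaces are exactly the spaces $\operatorname{span}(\mathcal C)\otimes\ell_2(\Z)$, where $\mathcal C$ runs over the classes. In particular, $a=\max_{\mathcal C}\abs{\mathcal C}/\abs G$.
\end{lemma}

\begin{proof}
Choose real numbers $\kappa(\xi)$, for $\xi\ne1$, which coincide exactly when the characters lie in the same class. Put
\[
 c(g):=M-\frac1{\abs G}\sum_{\xi\ne1}\kappa(\xi)\xi(g),
\]
with $M$ so large that $c>0$. Let $m=1$. Join $(g,j)$ to $(g',j)$ with weight $c(g-g')$ for $g\ne g'$, and to every $(g',j\pm1)$ with weight $1$. For $\xi\ne1$ and $u\in\ell_2(\Z)$ we compute
\[
 H(\xi\otimes u)=\Bigl(2\abs G+\sum_{g\in G}c(g)+\kappa(\xi)\Bigr)\,\xi\otimes u.
\]
On $1\otimes\ell_2(\Z)$, the operator $H$ acts as $\abs G$ times the Laplacian of $\Z$, which has no eigenvalues.
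\end{proof}

The proof of part (b) uses the intersection argument behind Szemer\'edi's cube lemma \cite{Sze69}. We draw the directions from small fixed subspaces, in order to keep the number of eigenvalues under control.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(a) Take $\abs G>1/\eta$ and let all classes be singletons. Then $a=1/\abs G$. The set $\{0\}\times\Z$ has density $a$, and no eigenfunction $\xi\otimes u$ vanishes on it. Theorems~\ref{thm:lower} and~\ref{thm:main} give $\rho_\infty=a$.

(b) Let $d\ge2$ be an integer and $\epsilon:=1/d$. Put
\[
 \theta:=(1-\epsilon)(1-\epsilon^2),\qquad\omega_i:=\frac{\theta^{2^i}}{1-\epsilon^2}.
\]
Then $\omega_0=1-\epsilon$ and $\omega_{i+1}=(1-\epsilon^2)\omega_i^2$. For $0\le i<d$ choose a vector space $Z_i$ over $\Z/2\Z$ with
\[
 \frac1{\epsilon^2\omega_i}\le\abs{Z_i}\le\frac2{\epsilon^2\omega_i},
\]
and let $Z:=Z_0\oplus\dots\oplus Z_{d-1}$. For every tuple $z=(z_0,\dots,z_{d-1})$ with $z_i\in Z_i\setminus\{0\}$, let $V_z$ be the span of its entries. It has $2^d$ elements.

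We claim that every $\Omega_0\subseteq Z$ with $\abs{\Omega_0}\ge(1-\epsilon)\abs Z$ contains a coset of some $V_z$. Suppose that $\Omega_i\subseteq Z$ has density $\omega\ge\omega_i$. The average over $y\in Z_i$ of the density of $\Omega_i\cap(\Omega_i+y)$ equals the mean square of the densities of $\Omega_i$ in the cosets of $Z_i$. It is therefore at least $\omega^2$. The term $y=0$ contributes $\omega/\abs{Z_i}\le\epsilon^2\omega^2$ to this average. Hence there is $z_i\in Z_i\setminus\{0\}$ such that $\Omega_{i+1}:=\Omega_i\cap(\Omega_i+z_i)$ has density at least $\omega_{i+1}$. After $d$ steps we arrive at the non-empty set $\Omega_d=\bigcap_{y\in V_z}(\Omega_0+y)$, which proves the claim.

There are fewer than $\abs Z$ tuples $z$, so we can label them by distinct non-trivial characters $\chi_z$ of $Z$. We apply Lemma~\ref{lem:prescribe} to $G:=Z\times Z$ with the classes
\[
 \mathcal C_z:=\{\psi\otimes\chi_z:\ \psi\text{ is a character of }Z\text{ with }\psi|_{V_z}=1\},
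\]
all other classes being singletons. Since $\abs{\mathcal C_z}=2^{-d}\abs Z$, we have $a=(2^d\abs Z)^{-1}$. For $y\in Z$ and $j\in\Z$, the function $1_{y+V_z}\otimes\chi_z\otimes1_{\{j\}}$ is an eigenfunction with support $(y+V_z)\times Z\times\{j\}$.

A null-control set $D$ meets all these supports. We apply the claim to the set of $y\in Z$ for which $D$ misses $\{y\}\times Z\times\{j\}$. It shows that $D$ has more than $\epsilon\abs Z$ points in every layer $G\times\{j\}$. Thus
\[
 \ldens(D)\ge\frac{\epsilon}{\abs Z}=\frac{2^d}{d}\,a.
\]
On the other hand, as $d\to\infty$ we have $a\to0$ and
\[
 \ln\frac1a\le d\ln(4d^2)+\sum_{i<d}\ln\frac1{\omega_i}\le d\ln(4d^2)+2^d\ln\frac1\theta=(1+o(1))\frac{2^d}{d}.
\]
It remains to take $d$ large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:move}}

We use the following higher-rank extension of the theorem of Marcus, Spielman and Srivastava \cite{MSS15}.

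\begin{theorem}[{\cite[Theorem 1.1]{Kat26}}]\label{thm:KS}
Let $T_1,\dots,T_n$ be positive semidefinite complex matrices of rank at most $k$ and norm at most $\epsilon$, with $\sum_iT_i=\id$. Then there are signs $\chi_i\in\{-1,1\}$ with $\norm{\sum_i\chi_iT_i}\le10^4\sqrt{\epsilon\ln(2k)}$.
\end{theorem}

Conjugating by $(\sum_iT_i)^{-1/2}$ shows that the same holds, with a larger absolute constant, if only $\frac12\id\le\sum_iT_i\le3\id$. We apply this to the operators from Lemma~\ref{lem:frame}. The repeated halving is the usual way of producing selectors, cf.\ \cite{Bow24}.

\begin{proof}[Proof of Theorem~\ref{thm:move}]
Partition $X$ into cells $X_y$, $y\in D$, with $y\in X_y\subseteq B_R(y)$. Let $p:=\lceil\log_2n_R\rceil$, and let $s\in\N$ be chosen below. As $H$ has no eigenvalues, $P_s=\id$ in Lemma~\ref{lem:frame}.

Fix a finite set $Y\subseteq X$, and let $E_x$ be the compression of $C_x^*C_x$ to the functions supported in $Y$. By \eqref{eq:frame}, these matrices have rank at most $s$ and norm at most $q/s$, and they sum to the identity. Choose finitely many cells such that the sum $M_0$ of the $E_x$ over these cells satisfies $M_0\ge\frac34\id$. For each chosen cell, list its matrices $E_x$ and pad the list with zero matrices to length $2^p$.

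We halve all lists $p$ times. Let $M_j$ be $2^j$ times the sum of the matrices left after $j$ steps. Suppose that $j<p$ and $\norm{M_j-M_0}\le1/4$. Group each list into pairs $(E,E')$, and associate with each pair the matrix
\[
 T:=2^j\bigl((E+E')\oplus(2E+E')\bigr).
\]
These matrices have rank at most $4s$ and norm at most $3\cdot2^jq/s$. Their sum lies between $\frac12\id$ and $\frac52\id$. Take signs $\chi$ as above, and keep $E$ if $\chi=1$ and $E'$ otherwise. Since $E-E'=2(2E+E')-3(E+E')$, we obtain
\[
 \norm{M_{j+1}-M_j}=\Bigl\lVert2^j\sum\chi\,(E-E')\Bigr\rVert\le5\Bigl\lVert\sum\chi\,T\Bigr\rVert\le C_1\sqrt{\frac{2^jq\ln(8s)}{s}}.
\]
The sum of these bounds over $j<p$ is at most $C_2\sqrt{qn_R\ln(8s)/s}$, where $C_1$ and $C_2$ are absolute constants. This is at most $1/4$ for $s:=\lceil C_3qn_R\ln(2qn_R)\rceil$, with a large absolute constant $C_3$. So the induction goes through, and $M_p\ge\frac12\id$.

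One matrix per list remains. Let $x_y\in X_y$ be the corresponding vertex. If the matrix is a padding matrix, or if the cell was not chosen, take any $x_y\in X_y$. Since $2^p\le2n_R$, we have
\begin{equation}\label{eq:selected}
 \sum_{y\in D}\abs{C_{x_y}f}^2\ge\frac1{4n_R}\norm f^2
\end{equation}
for all $f$ supported in $Y$.

Now let $Y$ exhaust $X$. The cells are finite, so along a subsequence each $x_y$ is eventually constant. By \eqref{eq:frame} and dominated convergence, the limiting choice satisfies \eqref{eq:selected} for all finitely supported $f$, and then for all $f$. Put $D':=\{x_y:y\in D\}$. Replacing $f$ by $\Theta^{-1}f$ yields
\[
 \norm A^2\sum_{k<s}\norm{(H^kf)|_{D'}}^2\ge\frac{\norm{\Theta^{-1}f}^2}{4n_R}\ge\frac{\norm f^2}{4n_R\norm\Theta^2}.
\]
Hence $N(D')\le s$.
\end{proof}

\end{document}
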